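# LOWER BOUNDS ON THE NUMBER OF MINIMIZATIONS NEEDED FOR A PENALTY METHOD TO BE EXACT

Claude

*Autonomous unpublished manuscript*

A quadratic penalty with a large enough parameter gives a Lagrange multiplier of a solvable linear program in one minimization. This paper bounds the number of minimizations needed when the parameter has to be found. The data are real numbers and the minimizations are exact.

We first consider quadratic penalty and multiplier methods that extrapolate multipliers by a bounded factor. Each new parameter is at most a constant times the largest of the previous parameter, the reciprocal constraint violation, and the next breakpoint of the penalty trajectory. We construct linear programs on which all such methods need exponentially many minimizations in the number of variables and constraints. If the constant multiple is replaced by any fixed power above one, and a bound on a multiplier is known, polynomially many suffice.

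We then allow arbitrary convex penalties, randomization, and any finite number of minimizations per round. For one penalized constraint over an unknown polytope with $n$ variables and $s\ge 2n$ inequalities, the worst-case number of rounds needed to find a multiplier is of order $ns$. With differentiable penalties the same is true for finding an optimal solution.

## 1. Introduction

Bertsekas [3] established two kinds of exactness for penalty methods. A penalty whose slope at the origin exceeds a Lagrange multiplier gives an optimal solution in one minimization, and apart from trivial cases no differentiable penalty in his class does so. On a linear program, however, the quadratic penalty gives a multiplier in one minimization once its parameter passes a threshold $c^*$.

The second result was extended by Mangasarian and Meyer [13] and by Friedlander and Tseng [7]. An exact formula for the threshold of quadratic regularization over a polytope is due to González-Sanz and Nutz [9]. Finite termination of the method of multipliers and its relatives is treated in [3,5,10,16]. The thresholds and iteration bounds in this literature depend on the numerical data. A bound on a multiplier, which is all that the nondifferentiable penalty requires, gives no bound on $c^*$.

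We ask how many minimizations are needed when only a bound on a multiplier is known, and we prove two lower bounds.

The first is exponential in the size of the constraint matrix (Proposition 1). It applies to quadratic penalty and multiplier methods with bounded extrapolation, whose next parameter is at most proportional to one of the three quantities named in the abstract. The restriction on growth is sharp, since every exponent above one permits a polynomial bound (Proposition 2).

The second applies to every method that learns about the unpenalized constraints only through minimizations (Proposition 3). It is proportional to the number of coefficients of those constraints, and it is optimal up to a constant factor.

In all our examples, one minimization with the penalty $2\max(0,t)$ gives an optimal solution.

## 2. Problem formulation

We study the linear program
$$\text{minimize } f_0(x)\quad\text{subject to } x\in X=\{x\in\mathbf R^n: Bx\le d\},\quad f(x)=Ax-b\le 0. \tag{1}$$
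Here $f_0$ is linear, $f=(f_1,\dots,f_m)$ with $m\ge1$, and $B$ has $s$ rows. When $s=0$, we have $X=\mathbf R^n$. Norms are Euclidean. Two assumptions are in force.

**A.1.** The optimal value of (1) is finite.

**A.2.** A number $R\ge2$ is given that exceeds the norm of some Lagrange multiplier.

Under these assumptions the penalty $R\max(0,t)$ is exact, by the proof of [3, Proposition 1(b)].

The dual functional is $g(y)=\inf_{x\in X}\{f_0(x)+\langle y,f(x)\rangle\}$ for $y\ge0$, and $g(y)=-\infty$ otherwise. Its maximizers are the Lagrange multipliers. Components of multiplier vectors carry superscripts. For $\mu\ge0$ and $c>0$, consider
$$\min_{x\in X}\Big\{f_0(x)+\frac1{2c}\sum_{i=1}^m\big[\max(0,\mu^i+cf_i(x))\big]^2\Big\}. \tag{2}$$
The minimum is attained, since (2) is equivalent to a convex quadratic program that is bounded below. By [18], every minimizer $x$ gives the same vector $y(\mu,c)=\max(0,\mu+cf(x))$, and
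$$y(\mu,c)=\arg\max_y\Big\{g(y)-\frac1{2c}\|y-\mu\|^2\Big\}. \tag{3}$$

A sequential method solves (2) for pairs $(\mu_k,c_k)$, $k=1,2,\dots$, obtaining $x_k$ and $y_k=y(\mu_k,c_k)$. The constraint violation and the residual are
$$\nu_k=\max\{0,f_1(x_k),\dots,f_m(x_k)\},\qquad r_k=\|y_k-\mu_k\|/c_k\ge\nu_k.$$
If $r_k=0$, then $x_k$ is optimal and $y_k$ is a multiplier. The *next breakpoint* $\bar c_k$ is the supremum of those $c\ge c_k$ for which $y(\mu_k,\cdot)$ is affine on $[c_k,c]$. Put
$$t_k=\max\{\bar c_k,1/\nu_k\}\in[c_k,+\infty].$$
For $\gamma\ge2$ and $\theta\ge1$, we consider the following conditions.

**C.1.** $\mu_1=0$, and $0\le\mu_k^i\le\gamma\max_{j<k}y_j^i$ for all $i$ and all $k\ge2$.

**C.2.** $1\le c_1\le\gamma$, and $1\le c_{k+1}\le\gamma t_k^\theta$ for all $k$.

Condition C.1 covers the quadratic penalty method ($\mu_k=0$) and the method of multipliers ($\mu_k=y_{k-1}$). It also covers safeguarded, over-relaxed and inertial updates with bounded coefficients, projected on the nonnegative orthant.

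With $\theta=1$, condition C.2 covers geometric growth and parameters inversely proportional to the residual. It also allows a jump by a constant factor past the next breakpoint. We include this because finite procedures can exploit the piecewise linear form of the trajectory; see [15] and, for earlier finite procedures, [4]. Within C.1 and C.2, the choices may use full knowledge of the problem.

The examples are suggested by (3). If $g$ is a function of one variable whose slope drops by a very large factor at each corner, then a parameter suited to one linear piece makes almost no progress on the next. The difficulty is to obtain many such pieces from few constraints.

## 3. Conditions for a polynomial number of minimizations

A *chain* is a list $(\varepsilon_k,a_k)$, $k=1,\dots,K$, with $\varepsilon_k>0$, with $0=a_0<a_1<\dots<a_K\le1$, and with
$$\varepsilon_{k+1}\le\tfrac14\eta_k\varepsilon_k,\qquad \eta_k=\min\{a_k-a_{k-1},\,a_{k+1}-a_k\},\qquad 1\le k<K. \tag{4}$$
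We associate with it the convex function
$$\varphi(y)=\max\{0,\ \varepsilon_1(a_1-y),\dots,\varepsilon_K(a_K-y)\},\qquad y\in\mathbf R.$$
The lines with indices $k$ and $k+1$ meet at
$$z_k=a_k-\frac{\varepsilon_{k+1}(a_{k+1}-a_k)}{\varepsilon_k-\varepsilon_{k+1}},\qquad\text{and}\qquad a_k-\tfrac12\eta_k\le z_k<a_k. \tag{5}$$
Set $z_0=-\infty$ and $z_K=a_K$. The $z_k$ increase, and $z_k\ge a_k/2$ for $k\ge1$. The function $\varphi$ has slope $-\varepsilon_k$ on $(z_{k-1},z_k)$ and vanishes on $[z_K,\infty)$.

A *system* for the chain consists of finitely many homogeneous linear inequalities in a vector $x$, together with a linear *output* $w=(\lambda,u,v)$ of $x$, such that:

(i) each $w^{(k)}=(1,\varepsilon_k,\varepsilon_ka_k)$ is the output of a solution;

(ii) the output of every solution satisfies $\lambda\ge0$ and $v-yu\le\lambda\varphi(y)$ for all $y\in\mathbf R$.

If $X_0$ is the set of solutions with $\lambda\le1$, it follows that
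$$\min_{x\in X_0}\{-v+yu\}=-\varphi(y)\qquad\text{for all }y\in\mathbf R. \tag{6}$$

For $k<K$, write $h_k(w)=\lambda\varphi(z_k)+z_ku-v$. The first lemma shows that one inequality can do the work of many of the inequalities $h_k\ge0$.

**Lemma 1.** *Divide a chain of length $K=MP$, where $P\ge2$, into $M$ consecutive blocks of length $P$. Let $E_\alpha$ and $e_\alpha$ be the largest and smallest $\varepsilon_k$ in block $\alpha$, and suppose that*
$$\sqrt{E_\alpha E_{\alpha+1}}\le\tfrac14\eta_{\alpha P}\,e_\alpha,\qquad 1\le\alpha<M. \tag{7}$$
*Then the following inequalities in $w_\alpha=(\lambda_\alpha,u_\alpha,v_\alpha)$, with output $w=\sum_\alpha w_\alpha$, form a system for the chain:*
$$e_\alpha\lambda_\alpha\le u_\alpha\le E_\alpha\lambda_\alpha,\qquad 0\le v_\alpha\le a_{\alpha P}u_\alpha,\qquad 1\le\alpha\le M, \tag{8}$$
$$h_{\alpha P}(w)\ge0,\qquad 1\le\alpha<M, \tag{9}$$
$$\sum_{\alpha=1}^M E_\alpha^{-1/2}\,h_{(\alpha-1)P+i}(w_\alpha)\ge0,\qquad 1\le i<P. \tag{10}$$

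**Proof.** If $k$ lies in block $\beta$, take $w_\beta=w^{(k)}$ and all other $w_\alpha=0$. Then (8) holds. So do (9) and (10), because $h_j(w^{(k)})=\varphi(z_j)-\varepsilon_k(a_k-z_j)\ge0$ for every $j$. This proves (i).

Now take any solution. Since $e_\alpha<E_\alpha$, (8) gives $\lambda_\alpha\ge0$. If $j<K$ lies in block $\alpha$, then
$$h_j(w_\alpha)\le\lambda_\alpha\varepsilon_j(a_j-z_j)+z_jE_\alpha\lambda_\alpha\le E_\alpha\lambda_\alpha.$$
Fix $k=(\beta-1)P+i$ with $1\le i<P$. The last estimate and (10) give
$$h_k(w_\beta)\ge-\sum_{\alpha\ne\beta}\sqrt{E_\alpha E_\beta}\,\lambda_\alpha.$$
The other blocks make up this deficit. For $\alpha<\beta$, relations (5), (7) and (8) give
$$h_k(w_\alpha)\ge(z_k-a_{\alpha P})u_\alpha\ge\tfrac12\eta_{\alpha P}e_\alpha\lambda_\alpha\ge\sqrt{E_\alpha E_\beta}\,\lambda_\alpha.$$
For $\alpha>\beta$, we have $\varphi(z_k)\ge e_\beta(a_{\beta P}-z_k)\ge e_\beta\eta_{\beta P}\ge4\sqrt{E_\alpha E_\beta}$. Hence
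$$h_k(w_\alpha)\ge(\varphi(z_k)-E_\alpha)\lambda_\alpha\ge\sqrt{E_\alpha E_\beta}\,\lambda_\alpha.$$
Summing over the blocks gives $h_k(w)\ge0$. With (9), this holds for every $k<K$.

The piecewise linear function $y\mapsto\lambda\varphi(y)+yu-v$ is therefore nonnegative at $z_1,\dots,z_{K-1}$. By (8) it is nonnegative at $z_K$ too. Its slope is $u-\varepsilon_1\lambda\le0$ to the left of $z_1$, and $u\ge0$ to the right of $z_K$. So it is nonnegative everywhere, which proves (ii). ∎

The idea of sharing inequalities among well separated parts of a polygon comes from Kwan, Sauermann and Zhao [11], who build on Shitov [19]. We need two features of the present version. It can be iterated when the blocks are scaled copies of one chain. Also, the solution representing $w^{(k)}$ does not depend on later members of the chain.

**Lemma 2.** *Let $M\ge2$ and $L\ge1$ be integers, and let $K=M^L$, $H\ge2$ and $0<\tau\le H^{-K}/4$. There are integers $0=\sigma_1<\dots<\sigma_K<\frac12(2M)^L$ such that $(\tau^{\sigma_k},H^{k-K})$ is a chain having a system with at most $3ML$ variables and $8ML-2$ inequalities.*

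**Proof.** Since $\eta_k\ge H^{1-K}\ge4\tau$, any increasing integers $\sigma_k$ give a chain. We use induction on $L$. For $L=1$, take $\sigma_k=k-1$, the inequalities $x\ge0$ in $\mathbf R^M$, and the output $\sum_kx^kw^{(k)}$.

For $L>1$, let hats denote the objects obtained for $P=M^{L-1}$ with the same $H$ and $\tau$. Put $S=\hat\sigma_P+1\le\frac12(2M)^{L-1}$ and
$$\sigma_{(\alpha-1)P+i}=2S(\alpha-1)+\hat\sigma_i,\qquad 1\le\alpha\le M,\quad 1\le i\le P.$$
These integers increase and are less than $2MS\le\frac12(2M)^L$. Block $\alpha$ consists of the pairs $(E_\alpha\hat\varepsilon_i,\omega_\alpha\hat a_i)$, where $E_\alpha=\tau^{2S(\alpha-1)}$ and $\omega_\alpha=H^{(\alpha-M)P}$. Condition (7) holds because $\sqrt{E_\alpha E_{\alpha+1}}=\tau e_\alpha$.

For $i<P$, scaling gives
$$h_{(\alpha-1)P+i}(\lambda,u,v)=\hat h_i(E_\alpha\omega_\alpha\lambda,\ \omega_\alpha u,\ v).$$
Thus (10) says that $\hat h_i(\hat w)\ge0$ for all $i<P$, where
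$$\hat w=\sum_\alpha E_\alpha^{-1/2}(E_\alpha\omega_\alpha\lambda_\alpha,\ \omega_\alpha u_\alpha,\ v_\alpha).$$
Keep (8) and (9), and replace (10) by the requirement that $\hat w$ be the output of a solution of the previous system.

This requirement implies (10), so (ii) follows from Lemma 1. For the solutions used to prove (i) in Lemma 1, $\hat w$ is a positive multiple of some $\hat w^{(i)}$, so (i) is preserved. We have added $3M$ variables, $5M-1$ inequalities and three equations. These count as $5M+5\le8M$ inequalities. ∎

We can now prove the first lower bound.

**Proposition 1.** *Let $M\ge2$ and $L\ge1$ be integers, and let $\gamma\ge2$. There is a problem (1) with $X=\mathbf R^n$, $n\le3ML$ and $m\le8ML$, satisfying A.1 and A.2 with $R=2$, that has the following property. For every sequence satisfying C.1 and C.2 with $1\le\theta\le1+(2M)^{-L}$, and every $k<M^L$, the point $x_k$ is infeasible and $y_k$ is not a Lagrange multiplier.*

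*In particular, for $\theta=1$, at least $2^L$ minimizations are needed on a problem with at most $3L$ variables and $8L$ constraints.*

**Proof.** Apply Lemma 2 with $K=M^L$, $H=8\gamma$ and $\tau=H^{-2K}/4$. Then $a_K=1$ and $\sqrt\tau=a_1/(16\gamma)$. Since $\theta\le2$ and $\sigma_{k+1}-\theta\sigma_k\ge\frac12$, we have
$$\gamma(2/\varepsilon_k)^\theta\,\varepsilon_{k+1}\le4\gamma\sqrt\tau=a_1/4,\qquad 1\le k<K. \tag{11}$$
Write $X_0=\{x:B_0x\le d_0\}$. For a large number $\Lambda$, to be fixed below, the problem is
$$\text{minimize } -v\quad\text{subject to } u\le0,\quad \Lambda(B_0x-d_0)\le0.$$
All constraints are penalized, and $f_1=u$. Split multiplier vectors as $y=(y^1,y')$.

We first compare this problem with one having a single multiplier. By (6) and weak duality, $g(y^1,y')\le-\varphi(y^1)$. For $y^1\in[0,1]$, linear programming duality gives equality at some $y'=\zeta(y^1)/\Lambda$, where $\zeta$ is independent of $\Lambda$. We may assume that $\|\zeta\|\le Z$ on $[0,1]$ for a constant $Z$. Indeed, choose $\zeta$ at $0,z_1,\dots,z_K$ and interpolate linearly. Equality persists because $g$ is concave and $\varphi$ is affine between these points.

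Put $\Delta=\varepsilon_K/2\le a_1/8$, and fix $\Lambda$ so that $(1+2\gamma)^KZ/\Lambda\le\Delta$. The point $x=0$ is feasible and $g(1,\zeta(1)/\Lambda)=0$. Hence the optimal value is zero and some multiplier has norm less than 2. Every multiplier has $y^1\ge1$.

Let $\mu\ge0$ with $\mu^1\le1$. Let $\hat y=\hat y(\mu^1,c)$ maximize $-\varphi(t)-(t-\mu^1)^2/(2c)$ over $t\in\mathbf R$. It lies in $[\mu^1,1]$ and is characterized by
$$(\hat y-\mu^1)/c\in-\partial\varphi(\hat y). \tag{12}$$
In (3), compare $y=y(\mu,c)$ with the candidate $(\hat y,\zeta(\hat y)/\Lambda)$. Using $g(y)\le-\varphi(y^1)$ and the strong concavity of the function maximized by $\hat y$, we obtain
$$(y^1-\hat y)^2+\|y'-\mu'\|^2\le\|\zeta(\hat y)/\Lambda-\mu'\|^2.$$
Thus $|y^1-\hat y|$ and $\|y'\|$ are both at most $2\|\mu'\|+Z/\Lambda$.

At $\mu=\mu_k$, condition C.1 bounds this quantity by $\delta_k=Z/\Lambda+2\gamma\sum_{j<k}\|y_j'\|$. Hence $\delta_{k+1}\le(1+2\gamma)\delta_k$ whenever $\mu_k^1\le1$. It follows that, if $k\le K$ and $\mu_1^1,\dots,\mu_k^1\le1$, then
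$$|y^1(\mu_k,c)-\hat y(\mu_k^1,c)|\le\Delta\qquad\text{for all }c>0. \tag{13}$$

We now prove by induction that
$$\mu_k^1\le z_k/2,\qquad c_k\varepsilon_{k+1}\le a_1/4,\qquad 1\le k<K. \tag{14}$$
For $k=1$ this follows from $\mu_1=0$, $c_1\le\gamma$ and $\varepsilon_2\le\tau$.

Suppose (14) holds up to $k$, and put $\hat y=\hat y(\mu_k^1,c_k)$. If $\hat y>z_k$, then (12) gives $\hat y\le\mu_k^1+c_k\varepsilon_{k+1}\le z_k$, a contradiction. So $\hat y\le z_k$, and (12) gives $(\hat y-\mu_k^1)/c_k\ge\varepsilon_{k+1}$. By (13) and $c_k\ge1$,
$$y_k^1\le z_k+\Delta\le2a_k<1,\qquad f_1(x_k)=\frac{y_k^1-\mu_k^1}{c_k}\ge\frac{\varepsilon_{k+1}}2. \tag{15}$$
The equality holds because the quotient is positive, so that $y_k^1>0$.

Suppose also that $k\le K-2$. We claim that $\bar c_k\le2/\varepsilon_{k+1}$. Note that $z_{k+1}-z_k\ge a_{k+1}/2-a_k\ge a_1$. For both $c=1/\varepsilon_{k+1}$ and $c=2/\varepsilon_{k+1}$, it follows that
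$$\varepsilon_{k+2}\le(z_{k+1}-\mu_k^1)/c\le\varepsilon_{k+1}.$$
By (12), $\hat y(\mu_k^1,c)=z_{k+1}$ at both values. So $y^1(\mu_k,\cdot)$ differs by at most $2\Delta$ between them. If it were affine on $[c_k,2/\varepsilon_{k+1}]$, it would also change by at most $2\Delta$ on the shorter interval $[c_k,1/\varepsilon_{k+1}]$. Then $y_k^1\ge z_{k+1}-3\Delta>z_k+\Delta$, contrary to (15). This proves the claim.

The claim and (15) give $t_k\le2/\varepsilon_{k+1}$. By C.2 and (11), $c_{k+1}\varepsilon_{k+2}\le a_1/4$. By C.1 and (15), $\mu_{k+1}^1\le2\gamma a_k=a_{k+1}/4\le z_{k+1}/2$. The induction is complete, and (15) gives the proposition. ∎

Regularization paths with exponentially many breakpoints were constructed in [8,12]. A count of breakpoints does not give Proposition 1, because one increase of the parameter can pass many of them. The closest earlier result in spirit is the exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig [1] for logarithmic barrier methods, which concerns steps near the central path. As in [1], our coefficients are built from powers of an extreme parameter and have exponentially many digits. Proposition 1 is therefore a bound in terms of the dimensions, not of the bit length. The recursion in Lemma 2 plays the role that reflections play in the polygon construction of Ben-Tal and Nemirovski [2].

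We next show that the restriction on $\theta$ cannot be removed. When $\partial g(y)\neq\emptyset$, let $\rho(y)$ be the least norm of a supergradient of $g$ at $y$. Thus $\rho(y)=0$ exactly when $y$ is a multiplier. Put $N=(m+s+1)(n+1)$.

**Lemma 3.** *Under A.1, there are no points $y_1,\dots,y_{5N}$ with*
$$0<\rho(y_1)\le\tfrac12,\qquad 0<\rho(y_{j+1})\le\rho(y_j)^{8n}\quad(1\le j<5N).$$

**Proof.** We first express $\rho(y)^2$ as a rational function of the data. Let $F$ be the face of $X$ on which $f_0+\langle y,f\rangle$ is least. By linear programming duality, $u\in\partial g(y)$ if and only if some $x\in F$ satisfies $u\ge f(x)$, with equality in the components where $y^i>0$. Hence
$$\rho(y)^2=\min_{x\in F}\Big\{\sum_{y^i>0}f_i(x)^2+\sum_{y^i=0}[\max(0,f_i(x))]^2\Big\}.$$
Let $\hat x$ attain this minimum. Let $J$ index the rows of $B$ active at $\hat x$, and let $I=\{i:y^i>0\text{ or }f_i(\hat x)>0\}$. The set $F$ contains a neighborhood of $\hat x$ in $\{x:B_Jx=d_J\}$. The function in braces has the same value and gradient at $\hat x$ as $\|A_Ix-b_I\|^2$. Therefore
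$$\rho(y)^2=\min\{\|A_Ix-b_I\|^2:B_Jx=d_J\}. \tag{16}$$

Delete dependent columns of the matrix formed by stacking $A_I$ and $B_J$, and then delete redundant equations. The value of (16) is unchanged. Call the remaining data $\hat A,\hat b,\hat B,\hat d$. The optimality conditions now have a nonsingular matrix, and the Schur complement formula gives $\rho(y)^2=U/V$, where
$$U=\det\begin{pmatrix}\hat A^T\hat A&\hat B^T&\hat A^T\hat b\\ \hat B&0&\hat d\\ \hat b^T\hat A&\hat d^T&\hat b^T\hat b\end{pmatrix},\qquad V=\det\begin{pmatrix}\hat A^T\hat A&\hat B^T\\ \hat B&0\end{pmatrix}.$$
These determinants have order at most $3n$. They are integer polynomials of degree at most $6n$ in the at most $N$ entries of $A,b,B,d$. In each, the absolute values of the coefficients sum to at most $\Gamma=(3nm)^{3n}$, and $\log_2\Gamma\le9N^2$.

Suppose the points exist. Put $D=8n$ and $\xi_j=\rho(y_j)^{-2}=V_j/U_j$. Consider the $D^{5N}$ products $\prod_j\xi_j^{\kappa_j}$ with integers $0\le\kappa_j<D$. Since
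$$\prod_{i<j}\xi_i^{D-1}\le\prod_{i<j}\frac{\xi_{i+1}}{\xi_i}=\frac{\xi_j}{\xi_1},$$
any two of them differ by a factor of at least $\xi_1\ge4$. Their subset sums are therefore distinct. Clearing denominators, the polynomials $\prod_jV_j^{\kappa_j}U_j^{D-1-\kappa_j}$ have $2^{D^{5N}}$ distinct subset sums.

Each such sum has degree at most $30nDN$. It therefore has at most
$$\binom{30nDN+N}{N}\le\big(\mathrm e(30nD+1)\big)^N\le(11D^2)^N$$
coefficients, each an integer of absolute value at most $D^{5N}\Gamma^{5ND}$. Counting the possible polynomials, and using $N\ge4$ and $D\ge8$, we get
$$D^{5N}\le(11D^2)^N\log_2\big(3D^{5N}\Gamma^{5ND}\big)\le(11D^2)^N\cdot50DN^3\le(22D^3)^N.$$
This says that $D^2\le22$, which is false. ∎

The counting in this proof is the pigeonhole argument behind Siegel's lemma. The statement is a nonlinear counterpart of Goemans' lemma on geometrically decreasing signed sums, reported in [17]. A related count of parameters is used in [6] to bound extended formulations of polygons from below.

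**Proposition 2.** *Assume A.1 and A.2, and let $\theta>1$. Apply the method of multipliers, $\mu_1=0$ and $\mu_{k+1}=y_k$, with*
$$c_1=R,\qquad c_{k+1}=[\max(c_k,1/r_k)]^\theta.$$
*Then $r_k=0$ for some $k\le5N(1+\lceil\log_\theta 9n\rceil)+1$. For $\theta=9n$, at most $10N+1$ minimizations are needed.*

**Proof.** Put $y_0=0$, and let $\bar y$ be a multiplier with $\|\bar y\|<R$. By (3), $u_k=(y_k-y_{k-1})/c_k$ belongs to $\partial g(y_k)$. Monotonicity gives $\langle u_k,y_k-\bar y\rangle\le0$, and hence
$$\|y_k-\bar y\|^2+\|y_k-y_{k-1}\|^2\le\|y_{k-1}-\bar y\|^2\le R^2.$$
Monotonicity also gives $\langle u_{k+1}-u,u_{k+1}\rangle\le0$ for every $u\in\partial g(y_k)$. Thus
$$r_{k+1}\le\rho(y_k)\le r_k\le R/c_k. \tag{17}$$

Let $j=\lceil\log_\theta9n\rceil$, and suppose that $\rho(y_k)>0$ for all $k\le5N(j+1)$. In this range $c_{k+j}\ge[\max(c_k,1/r_k)]^{9n}$. By (17), $\rho(y_{j+1})\le R^{1-9n}\le1/R$. Moreover, whenever $\rho(y_k)\le1/R$,
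$$\rho(y_{k+j+1})\le R\,r_{k+1}^{9n}\le R\,\rho(y_k)^{9n}\le\rho(y_k)^{8n}.$$
The points $y_{i(j+1)}$, $i=1,\dots,5N$, contradict Lemma 3. So $\rho(y_k)=0$ for some $k\le5N(j+1)$. By (17), the residual vanishes at the latest in the next minimization. ∎

Thus, for $R=2$ and fixed $\gamma\ge2$ and $\theta\ge1$, conditions C.1 and C.2 admit a method with a polynomial worst-case number of minimizations if and only if $\theta>1$.

The two propositions also nearly agree as $\theta$ decreases to 1, where the upper bound grows like $1/(\theta-1)$. Fix $M$ and take the largest $L$ allowed by Proposition 1. This gives a problem with $O(\log\frac1{\theta-1})$ variables and constraints, and a lower bound of order $(\theta-1)^{-\log M/\log 2M}$. Since $M$ is arbitrary, the factor $1/(\theta-1)$ cannot be replaced by a smaller power of it, even at the cost of a polynomial factor in $m$ and $n$.

## 4. A bound for arbitrary penalty functions

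We now drop C.1, C.2 and the restriction to quadratic penalties. Let $m=1$. A method is given $f_0$, $f_1$ and $s$, and is told that a multiplier lies in $[0,1]$. It is not given the inequalities defining $X$.

In each *round*, the method submits finitely many convex functions $p:\mathbf R\to\mathbf R$. For each it receives a solution of
$$\min_{x\in X}\{f_0(x)+p[f_1(x)]\}. \tag{18}$$
Ties are resolved by a fixed selection rule, which is regarded as part of the problem. After the last round the method announces an answer.

The method may make arbitrary computations and random choices, subject only to the usual measurability requirements. The functions $p$ and their number may depend on all earlier replies. Linear functions are allowed, so Lagrangian relaxation and column generation are included.

**Proposition 3.** *Let $n\ge6$ and $s\ge2n$. There are linear functions $f_0,f_1$ of at most $n$ variables such that the following holds for every method using at most $ns/144$ rounds, and every $\delta>0$.*

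(a) *There are a polytope $X$ defined by at most $s$ inequalities and a selection rule such that problem (1) has a multiplier in $[0,1]$, but the method announces a multiplier with probability at most $\delta$.*

(b) *Suppose that the method submits only functions differentiable at $0$. Then there are such a polytope and rule for which it announces the optimal value with probability at most $\delta$. The same is therefore true for an optimal solution.*

**Proof.** Put $M=\lfloor n/6\rfloor$, $P=\lfloor s/12\rfloor+1$ and $K=MP$. Then $K>ns/144$, so we may assume that the method uses $K-1$ rounds.

Call a list $(\varepsilon_k,a_k,\bar a_k)$, $k=1,\dots,K$, *admissible* if it meets three requirements, where $J_0=[0,1]$.

- The points $a_k,\bar a_k$ are interior to $J_{k-1}$. For $k<K$ we have $a_k<\bar a_k$, and we set $J_k=[a_k,\bar a_k]$.
- In part (a), $a_K<\bar a_K$. In part (b), $a_K>\bar a_K$.
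- Both $(\varepsilon_k,a_k)$ and $(\varepsilon_k,1-\bar a_k)$ are chains satisfying (7).

The last requirement asks only that $\varepsilon_k$ be small enough, given $a_k$, $\bar a_k$ and the earlier triples.

Take the systems of Lemma 1 for the two chains in separate variables, with outputs $(\lambda,u,v)$ and $(\bar\lambda,\bar u,\bar v)$. Let $X$ be defined by both systems and by $\lambda+\bar\lambda\le1$. This polytope has $6M\le n$ variables and $10M+2P-3\le s$ inequalities. Set
$$f_1=u-\bar u,\qquad f_0=-v+\bar u-\bar v.$$
These functions do not depend on the list. If $\varphi,\bar\varphi$ belong to the two chains, properties (i) and (ii) give
$$\min_{x\in X}\{f_0+yf_1\}=-\max\{\varphi(y),\bar\varphi(1-y)\},\qquad y\in\mathbf R.$$

Let $q(t)=\min\{f_0(x):x\in X,\ f_1(x)=t\}$. By conjugacy, the graph of $q$ is the lower boundary of the convex hull of the origin and the points
$$(\varepsilon_k,-\varepsilon_ka_k),\qquad(-\varepsilon_k,\varepsilon_k\bar a_k),\qquad k=1,\dots,K. \tag{19}$$
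By (5) and the nesting of the intervals, all the points (19) are vertices of this graph.

In part (a), the origin is also a vertex, and the set of multipliers is $[a_K,\bar a_K]$. In part (b), the origin lies above the graph, the multiplier is $(a_K+\bar a_K)/2$, and the optimal value is $-\varepsilon_K(a_K-\bar a_K)/2$.

For $k<K$, write $|J_k|$ for the length of $J_k$. Applying (5) to both chains and using convexity, we find that within the domain of $q$,
$$q'(t)\le-a_k+\tfrac12|J_k|\quad(t<\varepsilon_k),\qquad q'(t)\ge-\bar a_k-\tfrac12|J_k|\quad(t>-\varepsilon_k), \tag{20}$$
wherever the derivative exists.

The selection rule is as follows. Take the least minimizer $t$ of $q+p$, and write $(t,q(t))$ as a convex combination of adjacent vertices of the graph. Return the same combination of the corresponding points of $X$. These are the solutions with one nonzero block from the proof of Lemma 1, and $x=0$ for the origin. When $|t|\ge\varepsilon_k$, both $q(t)$ and the returned point depend only on $t$ and the first $k$ triples.

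We choose the triples in order. After $k\le K-1$ choices, there will be an event $\mathcal E_k$ for the method's random choices, of probability at least $1-k\delta/K$, on which the first $k$ rounds are identical for all admissible completions of the list. Let $\mathcal E_0$ be the sure event.

On $\mathcal E_{k-1}$, the functions submitted in round $k$ do not depend on the completion. Their one-sided derivatives $p'_-(0),p'_+(0)$ form a random finite set $Y$. Take $Q$ disjoint nondegenerate closed intervals in the interior of $J_{k-1}$. The average probability that one of them meets $Y$ is at most $\mathbf E[\min(|Y|,Q)]/Q$, which tends to zero as $Q\to\infty$. So some interval $I_k$ meets $Y$ with probability at most $\delta/(2K)$. Let $J_k$ be its middle third.

If $I_k$ misses $Y$, each submitted $p$ falls into one of three cases.

1. *$p'_+(0)$ lies to the left of $I_k$.* By right continuity, $p'_+(\varepsilon_k)<a_k-|J_k|$ for small $\varepsilon_k$. By (20), $q+p$ then decreases strictly up to $\varepsilon_k$, for every completion. All its minimizers satisfy $t\ge\varepsilon_k$, so the reply depends only on the first $k$ triples.

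2. *$p'_-(0)$ lies to the right of $I_k$.* Symmetrically, for small $\varepsilon_k$ all minimizers satisfy $t\le-\varepsilon_k$, and the same conclusion holds.

3. *$I_k\subset(p'_-(0),p'_+(0))$.* This occurs only in part (a). Any multiplier $y$ lies in $I_k$, so $q(t)\ge-yt$ and $p(t)>p(0)+yt$ for $t\ne0$. Since $q(0)=0$, the reply is $x=0$ for every completion.

Only finitely many functions are submitted. We can therefore fix an admissible $\varepsilon_k$ that is small enough for all of them, except on an event of probability at most $\delta/(2K)$. Removing the two exceptional events from $\mathcal E_{k-1}$ gives $\mathcal E_k$.

On $\mathcal E_{K-1}$, the announced answer does not depend on the last triple. For (a), choose $[a_K,\bar a_K]$ so that it contains this answer with probability at most $\delta/K$, and take any admissible $\varepsilon_K$. For (b), fix $a_K>\bar a_K$ in the interior of $J_{K-1}$. Then choose an admissible $\varepsilon_K$ for which the optimal value is not an atom of the distribution of the answer. In both cases the probability of success is at most $\delta$. ∎

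Proposition 2 with $\theta=9n$ is a method of the kind considered here. It is deterministic, submits one differentiable function per round, and finds both a multiplier and an optimal solution within $10(s+2)(n+1)+1$ rounds. Both parts of Proposition 3 are therefore optimal up to a constant factor. The technique of fixing the problem gradually is the resisting oracle of Nemirovsky and Yudin [14]. The assumption that $X$ is hidden is essential, since a method with all the data and unlimited computation needs no minimizations.

Part (a) limits what can be drawn from [3, Proposition 4]. On each of these problems, a single quadratic penalty would give a multiplier. Yet no method can guarantee one in fewer than order $ns$ rounds, even with nondifferentiable penalties.

Part (b) is a quantitative counterpart of [3, Proposition 1(a)] for sequential methods. With the same bound on the multiplier, an optimal solution takes one minimization if the penalty may have a corner at the origin. If it may not, the worst case takes order $ns$ rounds.

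## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone", *Mathematics of Operations Research* 26 (2001) 193–205.

[3] D.P. Bertsekas, "Necessary and sufficient conditions for a penalty method to be exact", *Mathematical Programming* 9 (1975) 87–99.

[4] S.P. Chebotarev, "Variation of the penalty coefficient in linear programming problems", *Automation and Remote Control* 34 (7) (1973) 102–107.

[5] M.C. Ferris, "Finite termination of the proximal point algorithm", *Mathematical Programming* 50 (1991) 359–366.

[6] S. Fiorini, T. Rothvoß and H.R. Tiwary, "Extended formulations for polygons", *Discrete & Computational Geometry* 48 (2012) 658–668.

[7] M.P. Friedlander and P. Tseng, "Exact regularization of convex programs", *SIAM Journal on Optimization* 18 (2007) 1326–1350.

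[8] B. Gärtner, M. Jaggi and C. Maria, "An exponential lower bound on the complexity of regularization paths", *Journal of Computational Geometry* 3 (2012) 168–195.

[9] A. González-Sanz and M. Nutz, "Quantitative convergence of quadratically regularized linear programs", arXiv:2408.04088.

[10] O. Güler, "Augmented Lagrangian algorithms for linear programming", *Journal of Optimization Theory and Applications* 75 (1992) 445–470.

[11] M. Kwan, L. Sauermann and Y. Zhao, "Extension complexity of low-dimensional polytopes", arXiv:2006.08836.

[12] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path", in: *Proceedings of the 29th International Conference on Machine Learning* (2012).

[13] O.L. Mangasarian and R.R. Meyer, "Nonlinear perturbation of linear programs", *SIAM Journal on Control and Optimization* 17 (1979) 745–752.

[14] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

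[15] M.Ç. Pınar, "Piecewise-linear pathways to the optimal solution set in linear programming", *Journal of Optimization Theory and Applications* 93 (1997) 619–634.

[16] B.T. Polyak and N.V. Tret'yakov, "An iterative method for linear programming and its economic interpretation", *Ekonomika i Matematicheskie Metody* 8 (1972) 740–751.

[17] T. Radzik, "Fractional combinatorial optimization", in: D.-Z. Du and P.M. Pardalos, eds., *Handbook of combinatorial optimization*, Vol. 1 (Kluwer, 1998) pp. 429–478.

[18] R.T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming", *Mathematics of Operations Research* 1 (1976) 97–116.

[19] Y. Shitov, "Sublinear extensions of polygons", arXiv:1412.0728.
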